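# Rigidity of lossy layering: reductions between rate-distortion problems with sublinear common randomness

Claude

*Autonomous unpublished manuscript*

**Abstract**

With enough common randomness, any lossy communication guarantee can serve as the inner layer for any other at no loss of rate. This paper asks which of these reductions survive with $o(n)$ shared bits at block length $n$. For finite-alphabet i.i.d. sources, with distortion levels strictly between their extreme values, a reduction survives *only if the two distortion measures satisfy an exact identity on blocks of bounded length*. If an optimal test channel of the inner problem uses every reproduction letter, this condition is also sufficient, with no common randomness at all. The cost of a reduction is then either zero or $\Theta(n)$ bits. In particular, distinct low-distortion Hamming problems are incomparable, as are some problems with identical rate-distortion functions.

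## I. INTRODUCTION

Layered communication systems usually meet at an interface of reliable bits. Agarwal, Sahai and Mitter [1], [2] showed that other interfaces do equally well. A black box known only to deliver an i.i.d. source within distortion $D$ has universal capacity $R(D)$, so every other source can be layered over it without loss. Their reduction and its extensions [3] use common randomness. The conclusion of [1] suggests that, in its absence, communication problems may have invariants beyond the rate-distortion function.

The closest earlier result is that of Agarwal, Kopparty and Mitter [4]: without common randomness, the universal capacity at positive distortion is zero. This rules out building bits on a lossy layer. It does not settle when one lossy layer can be built on another, since such a scheme need not decode any message. Every problem reduces to itself, for example.

Two other lines of work are related. Gastpar, Rimoldi and Vetterli [5] characterize when a given short code is optimal, which leaves open what long codes can do. Conversions between correlated sources are studied in [6], [7], [8], and [8] reduces secure conversions without communication to finite ones. In those problems the target joint law is prescribed. Here only a distortion is prescribed, so the reproduction could be a codeword of an arbitrary good source code.

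This paper shows that long codes, private randomness and a sublinear key create no reductions beyond the exact finite ones. Section II gives the definitions, and Section III states and proves the result (Theorem 3.1). Section IV applies it to Hamming problems, including the ternary inner layer proposed in [1], and shows that *even the entire rate-distortion function does not determine reducibility*. The proof borrows conditional copies from [9], conditioning on a few random coordinates from [10], and a qualitative form of the Friedgut–Kalai–Naor theorem [11].

## II. NOTATION AND DEFINITIONS

**Notation:** Logarithms are binary, $[n]=\{1,\dots,n\}$, and $\mathrm{KL}$ is relative entropy. Distortions, and the functions $\jmath,\imath$ below, extend to words by summing over positions.

**Problems:** A problem $A=(p,d,D)$ consists of a law $p$ of full support on a finite set $\mathcal X$, a function $d:\mathcal X\times\mathcal Y\to[0,\infty)$ with $\mathcal Y$ finite, and a level $D$ with
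$$D_{\min}=\sum_xp(x)\min_yd(x,y)<D<\min_y\sum_xp(x)d(x,y)=D_{\max}.$$
Its rate-distortion value is $R>0$. As in [1], $\mathcal C_A$ is the set of all sequences of channels $\mathcal X^n\to\mathcal Y^n$ for which $\Pr(d(X,Y)>nD)\to0$ when $X\sim p^n$.

**Test channels:** We use the standard dual form of the rate-distortion function [12]. There are $\lambda>0$ and $\jmath:\mathcal X\to\mathbb R$ such that, with $\imath(x,y)=\jmath(x)-\lambda d(x,y)$,
$$\sum_xp(x)\jmath(x)=R+\lambda D,\qquad \gamma(y):=\sum_xp(x)2^{\imath(x,y)}\le1\quad\text{for all }y.\tag{1}$$
Every joint law $P$ attaining $R$ has mean distortion $D$ and satisfies $P(x|y)=p(x)2^{\imath(x,y)}$ whenever $P(y)>0$. Fix $\lambda$, $\jmath$, and such a $P$ with the largest possible output support $\mathcal Y_0$. The problem is *full* if $\mathcal Y_0=\mathcal Y$.

**Layering:** The inner problem is $A$. The outer problem is $A'=(p',d',D')$ on $\mathcal S\times\mathcal T$, and its quantities carry primes. Put $\kappa=R/R'$, the optimal number of outer letters per inner letter.

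*Definition 2.1 (Reduction):* An $\epsilon$-reduction of $A'$ to $A$ consists, for all large $n$, of a length $m\ge(\kappa-\epsilon)n$, a key $K$ with $H(K)\le\epsilon n$, an encoder from $(\mathcal S^m,K)$ to $\mathcal X^n$, and a decoder from $(\mathcal Y^n,K)$ to $\mathcal T^m$. The key is independent of the source and is not shown to the channel. Private randomness is unlimited. For every channel in $\mathcal C_A$, the source $S\sim p'^m$ and its reproduction $T$ must satisfy
$$\Pr\big(d'(S,T)>m(D'+\epsilon)\big)\to0.$$
Write $A'\preceq A$ if $\epsilon$-reductions exist for every $\epsilon>0$.

If $O(n)$ key bits are allowed, the other requirements can always be met. Indeed, the union bound in the random-coding proof of [2] needs only pairwise independent codewords. Encode message $u$ as $\psi(\alpha u+\beta)$, where the key $(\alpha,\beta)$ is uniform over a field of size $2^{O(n)}$ and $\psi$ carries the uniform law to a law bounded by $2p^n$.

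*Definition 2.2 (Exact code):* An exact $(a,b)$-code consists of a stochastic map $f:\mathcal S^b\to\mathcal X^a$ that carries $p'^b$ to $p^a$, and a map $g:\mathcal Y_0^a\to\mathcal T^b$, such that
$$\imath'(s,g(y))=\imath(x,y)\tag{2}$$
for all $s$, all $y\in\mathcal Y_0^a$, and every possible output $x$ of $f$ on $s$. We allow $a=0$. The problem $A'$ is *matched* to $A$ if $(1,\kappa)$ is a nonnegative combination of the sizes $(a,b)$ of at most two exact codes.

Thus an exact code makes the outer distortion a multiple of the inner distortion, up to a term the channel cannot influence. Two codes allow time-sharing.

## III. $A'\preceq A$: REDUCTIONS COME FROM EXACT CODES

*Theorem 3.1:*

1. If $A'\preceq A$, then $A'$ is matched to $A$, by exact codes whose lengths are bounded in terms of $|\mathcal X|$ and $|\mathcal S|$.
2. If $A$ is full and $A'$ is matched to $A$, then $A'\preceq A$, with no key.

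*So for every unmatched pair there is an $\epsilon>0$ such that coming within $\epsilon$ of the optimal rate and distortion takes more than $\epsilon n$ shared bits.* This holds for all large $n$, because the proof of part 1 needs reductions only along a subsequence.

Proof: For part 2, time-share the exact codes and pad with $O(1)$ independent letters. Then $m=\kappa n-O(1)$, $X\sim p^n$, and $\imath'(S,T)=\imath(X,Y)+O(1)$. By (1) and the law of large numbers, over any channel in $\mathcal C_A$,
$$\imath(X,Y)\ge nR-o(n),\qquad \jmath'(S)\le m(R'+\lambda'D')+o(n)$$
with probability tending to one. These give $d'(S,T)\le mD'+o(n)$.

Part 1 takes the rest of the section. The plan is as follows.

- One channel in $\mathcal C_A$ forces the encoder output to be a nearly sufficient statistic (B).
- Exchanging blocks between copies of the source then shows that, given the channel output, the encoder is additive and local (C–E).
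- The local rule is nearly independent of the channel output (F).
- Its pieces can be reassembled into exact codes (G).

### A. Conventions and three lemmas

We pass to subsequences of $n$ freely. A statement holds for *almost all* indices if the expected number of exceptions is $o(n)$. For random words, $U\doteq U'$ means agreement at almost all positions. By Fano's inequality this implies $H(U|U')=o(n)$. For real random vectors, $u\approx u'$ means $\mathbb E\|u-u'\|^2=o(n)$.

Say that, given $G$, $U$ is *close to* $\mu_G$ if $\mathbb E\,\mathrm{KL}(\mathrm{law}(U|G)\|\mu_G)=o(n)$. Conditioning also on $G'$ raises this expectation by exactly $I(G';U|G)$. Closeness therefore persists when that information is $o(n)$.

*Lemma 3.2:* Suppose that, given $G$, a word $U$ of length $O(n)$ is close to a product law $\mu_G$. Let $G$ determine a family of sets of positions. Assume that each set has size at most $L$ and each position lies in at most $L$ sets, with $L$ fixed. Then the total variation distances between $\mathrm{law}(U|G)$ and $\mu_G$ on these sets have expected sum $o(n)$.

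Proof: Split the family into at most $L^2$ subfamilies of disjoint sets. Divergence from a product law is superadditive over disjoint sets. Apply the Pinsker and Cauchy–Schwarz inequalities. ∎

The next lemma is a form of the Gács–Körner theorem [13].

*Lemma 3.3:* Let $(X,Y)\sim P^n$ with $P$ strictly positive. If $I(G;Y|X)+I(G;X|Y)=o(n)$, then $I(G;X,Y)=o(n)$.

Proof: Put $G_i=(G,X_{<i},Y_{<i})$. The chain rule gives
$$\sum_i\big[I(G_i;Y_i|X_i)+I(G_i;X_i|Y_i)\big]=o(n),\qquad I(G;X,Y)=\sum_iI(G_i;X_i,Y_i).$$
The bracket is the expectation of a continuous nonnegative function of $\mathrm{law}(X_i,Y_i|G_i)$. This function vanishes only when both conditional laws are those of $P$, which by positivity happens only at $P$. Compactness finishes the proof. ∎

*Lemma 3.4:* A finitely supported law on a Euclidean space has finitely many convolution factors, up to translation. If the law is a product over groups of coordinates, so is every factor.

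Proof: After translation, all supports lie in one finitely generated free abelian group. In the second case take it to be a direct sum over the groups of coordinates. The laws become Laurent polynomials, which form a unique factorization domain whose units are monomials. This gives the first claim. In the second case, each prime factor involves only one group of variables, up to a unit. ∎

We also use the *sumset bound*: a sum of $l$ independent nonconstant random vectors takes at least $l+1$ values.

### B. A channel that leaves no slack

Take an $\epsilon$-reduction with $\epsilon<\min(\kappa,D'_{\max}-D')$. Let its encoder output $X^\circ$ have law $\nu$.

The set $F=\{x:\nu(x)>np^n(x)\}$ has $p^n(F)\le1/n$. So the channel that outputs a fixed word on $F$, and a word of least distortion elsewhere, lies in $\mathcal C_A$. The reproduction decoded from the fixed word is independent of $S$, and meets the level $D'+\epsilon$ with vanishing probability. Hence $\nu(F)\to0$, and
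$$\mathrm{KL}(\nu\|p^n)\le\log n+O(n)\nu(F)=o(n).$$

Marton's inequality [14] couples $\nu$ and $p^n$ at expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\nu\|p^n)}$. Use it to build a second channel. From $X^\circ$, draw $X\sim p^n$ with $X\doteq X^\circ$, and then draw $Y\sim P^n(\cdot|X)$. Form $Y^\circ$ by replacing the first $\delta_nn$ letters of $Y$ with letters of least distortion for $X^\circ$. If $\delta_n\to0$ slowly enough, then $d(X^\circ,Y^\circ)\le nD$ with probability tending to one. When this fails, or the input is outside the support of $\nu$, let $Y^\circ$ be a word of least distortion.

This channel meets the level $D$ whenever that is possible, so it lies in $\mathcal C_A$. Also $Y^\circ\doteq Y$.

Replace the decoder by the deterministic function $T$ of $(Y^\circ,K)$ that minimizes expected distortion, and let $\epsilon\to0$ slowly. We obtain $m\ge\kappa n-o(n)$ and
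$$(X,Y)\sim P^n,\quad S-X-Y,\quad H(T|Y)=o(n),\quad \mathbb E\,d'(S,T)\le m(D'+o(1)),$$
where the Markov chain is exact.

Put $V(s|t)=p'(s)2^{\imath'(s,t)}/\gamma'(t)>0$. Then
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(S|Y,T)\,\|\,V^m(\cdot|T)\big)+\sum_j\mathbb E\log\frac1{\gamma'(T_j)}=I(S;Y,T)-\mathbb E\,\imath'(S,T).\tag{3}$$
Both terms on the left are nonnegative. On the right, $I(S;Y,T)\le nR+o(n)$ and $\mathbb E\,\imath'(S,T)\ge m(R'-o(1))$. It follows that $m=\kappa n+o(n)$ and $I(S;Y)=nR-o(n)$. Moreover, $\gamma'(T_j)=1$ for almost all $j$, and given $(Y,T)$, $S$ is close to $V^m(\cdot|T)$. With Lemma 3.2, this also gives
$$\sum_j\mathbb E\,\mathrm{KL}(V(\cdot|T_j)\|p')=nR+o(n).\tag{4}$$

From now on, merge letters of $\mathcal X$ that have the same row $P(\cdot|x)$. The conclusions above remain valid. Letters can be redrawn within their classes at the end.

With $G_i=(S,X_{<i})$,
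$$\sum_i\mathbb E\,\mathrm{KL}\big(P(\cdot|X_i)\,\|\,\mathrm{law}(Y_i|G_i)\big)=\sum_iI(X_i;Y_i|G_i)\le I(X;Y|S)=o(n).$$
The rows are distinct, so the row nearest to $\mathrm{law}(Y_i|G_i)$ identifies $X_i$ for almost all $i$. Thus $H(X|S)=o(n)$.

Let $Z$ be the rank of $X$ when words are listed by decreasing probability given $S$. Then $X$ is a function $x(S,Z)$, and
$$H(Z)\le\mathbb E\log Z+O(\log n)\le H(X|S)+O(\log n)=o(n).$$

Call $C$ a *view* if it determines $(Y,T,Z)$ and $H(C|Y)=o(n)$. *Given any view, $S$ is close to $V^m(\cdot|T)$ and $X$ is close to $P^n(\cdot|Y)$.*

### C. Additivity over blocks

Fix $y_0\in\mathcal Y_0$ and define
$$\ell(x)=\Big(\log\frac{P(y|x)}{P(y_0|x)}\Big)_{y\in\mathcal Y_0},\qquad \zeta_i=\ell(X_i)-\mathbb E[\ell(X_i)|Y_i].$$
The map $\ell$ is injective. Consider all mean-zero convolution factors of the laws of $\ell(X_1)$ given $Y_1=y$, for $y\in\mathcal Y_0$. Let $\Lambda$ be the union of their supports. By Lemma 3.4, $\Lambda$ is finite.

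*Lemma 3.5:* Let $C=(Y,T,Z)$ and fix $r$. For every partition $J_1,\dots,J_r$ of $[m]$, one can adjoin to $(C,S)$ a variable $\Xi$ and vectors $B_1,\dots,B_r$ with bounded entries such that, uniformly in the partition:

- (a) $I(\Xi;S|C)=o(n)$, and $B_l\approx$ a function of $(C,\Xi,S_{J_l})$.
- (b) $\zeta\approx\sum_lB_l$, and $\mathbb E\langle B_l,B_{l'}\rangle=0$ for $l\ne l'$.
- (c) $B_l\approx$ a vector with entries in $\Lambda$. For each $i$, fewer than $|\mathcal X|$ of $B_{1,i},\dots,B_{r,i}$ are nonzero.

Proof: Fix $k\ge3$. For $l=1,\dots,r$ in turn, replace the block $S_{J_l}$ by $k$ conditionally independent copies, given $C$ and all the other blocks and copies. Each $u\in[k]^r$ selects one copy of each block and so forms a word $S^u$. The pair $(C,S^u)$ has the law of $(C,S)$. Put $X^u=x(S^u,Z)$.

Given $C$, the whole array is close to the law under which all copies are independent outputs of $V$. Indeed, by the chain rule, each copying step multiplies the divergence by at most $k$.

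Call $u,v$ *opposite* if they differ in every entry. For such a pair,
$$I(S^u,X^u;S^v,X^v|Y)\le I(S^u;S^v|C)+H(C|Y)=o(n).\tag{5}$$
If this information were zero, then by $S-X-Y$ the posterior of $Y$ given $(S^u,X^u,S^v,X^v)$ would be the product law with factors proportional to
$$P(y|X^u_i)\,P(y|X^v_i)/P(y).\tag{6}$$
By (5), the chain rule and $H(Z)=o(n)$, $Y$ is close to this product given $(S^u,S^v,Z)$.

Exchanging $u_l$ and $v_l$ does not change the information in $(S^u,S^v,Z)$. The factor (6) takes finitely many values and determines $\ell(X^u_i)+\ell(X^v_i)$. By Lemma 3.2, for almost all $i$ this sum is unchanged by every such exchange.

Fix such an $i$. Changing entry $l$ of $u$ from one given value to another has the same effect on $\ell(X_i^u)$ at any two opposite settings of the remaining entries. Since $k\ge3$, any two settings have a common opposite. Therefore
$$\ell(X^u_i)=\mu_i+\sum_l\alpha_{il}(u_l),\tag{7}$$
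where each $\alpha_{il}$ has mean zero on $[k]$. At the exceptional $i$, set $\alpha_{il}=0$.

All but a fraction $r/k$ of the pairs $u,v$ are opposite. So by (5), the empirical law of $(X^u_i)_u$ has mean squared distance $O(r/k)+o(1)$ from $P(\cdot|Y_i)$, on average over $i$. All estimates so far are uniform in the partition, and we now let $k\to\infty$ slowly.

Choose $u$ uniformly and independently, and identify $S$ with $S^u$. Let $\Xi$ consist of $u$ and the unselected copies, and put $B_{l,i}=\alpha_{il}(u_l)$.

The information bound in (a) follows from closeness of the array to a product law. Where (7) holds, $\alpha_{il}$ can be computed using unselected copies in all other blocks, which completes (a).

Part (b) follows from (7), convergence of the empirical means, and independence of the $u_l$.

For (c), equation (7) makes the law of $\alpha_{il}(u_l)$ a mean-zero convolution factor of the empirical law of $\ell(X_i^u)$. These factors have uniformly bounded supports, and their weak limits are supported in $\Lambda$. The sumset bound gives the last claim. ∎

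### D. From blocks to letters

*Lemma 3.6:* Some view determines functions $h_{ij}$ on $\mathcal S$ such that $\zeta_i=\sum_jh_{ij}(S_j)$ for almost all $i$. The expected number of pairs with $h_{ij}(S_j)\ne0$ is $O(n)$.

Proof: Fix $r>|\mathcal X|+|\Lambda|$. Assign each $j$ independently and uniformly to one of $r$ blocks. Expectations now include this choice, and information quantities are conditional on it.

*Removing $\Xi$.* Let $\eta_nn$, with $0<\eta_n\to0$, bound the information in (a). Reveal $X$ at independent uniform positions, whose number is uniform on $\{0,\dots,\lceil\sqrt{\eta_n}\,n\rceil-1\}$. By the chain rule, on average, the next revealed letter has conditional information at most $\sqrt{\eta_n}$ with $\Xi$. So there is a fixed set $I_0$ of $o(n)$ positions for which the view $C_1=(C,X_{I_0})$ satisfies
$$\sum_l\sum_iI(X_i;\Xi\,|\,C_1,S_{J_l})=o(n).$$
For every $J\subseteq[m]$ define
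$$\chi(J)=\mathbb E[\zeta\,|\,C_1,S_J].$$
By Pinsker's inequality, $\chi(J_l)\approx\mathbb E[\zeta|C_1,S_{J_l},\Xi]$. Hence (a) and (b) give
$$\mathbb E\langle\chi(J_l),B_l\rangle=\mathbb E\langle\zeta,B_l\rangle+o(n)=\mathbb E\|B_l\|^2+o(n).$$
Summing over $l$,
$$\sum_l\mathbb E\|\chi(J_l)-B_l\|^2=\sum_l\mathbb E\|\chi(J_l)\|^2-\mathbb E\|\zeta\|^2+o(n).\tag{8}$$

For $l\ne l'$, let $(X^*,\zeta^*)$ be a conditionally independent copy of $(X,\zeta)$ given $(C_1,S_{J_l})$. Then
$$I(X^*;S_{J_{l'}}|C_1)\le I(S_{J_l};S_{J_{l'}}|C_1)=o(n).$$
So given $(C_1,S_{J_{l'}})$, $X^*$ is close to $P^n(\cdot|Y)$, and $\mathbb E[\zeta^*|C_1,S_{J_{l'}}]\approx0$. Thus
$$\mathbb E\langle\chi(J_l),\chi(J_{l'})\rangle=\mathbb E\langle\zeta^*,\chi(J_{l'})\rangle=o(n).$$
Expanding $\mathbb E\|\zeta-\sum_l\chi(J_l)\|^2\ge0$ now shows that (8) is $o(n)$. Hence
$$\chi(J_l)\approx B_l,\qquad \zeta\approx\sum_l\chi(J_l).\tag{9}$$

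*Linearity in $J$.* For each value of $(C_1,S)$, $\chi_i$ is a function on the whole cube of subsets of $[m]$. Give this cube the product measure of density $1/r$, and let $W_q$ be the Fourier weight of $\chi_i$ at degree $q$. The variance of $\sum_l\chi_i(J_l)$ over partitions is
$$r\sum_{q\ge1}\Big[1+(r-1)\Big(\frac{-1}{r-1}\Big)^q\Big]W_q\ \ge\ \frac r2\sum_{q\ge2}W_q.$$
The vector $\zeta$ does not depend on the partition. So by (9) and (c), on average over $i$ and $(C_1,S)$, the function $\chi_i$ is within $o(1)$ in $L^2$ both of an affine function and of a $\Lambda$-valued function.

It is then within $o(1)$ of a function with both properties. To see this, take an $L^2$-bounded sequence of affine functions whose distance from $\Lambda$ tends to zero. Order their coefficients by size, and pass to a subsequence on which the mean, the covariance and each coefficient converge. By Lindeberg's theorem, the limit law is that of a convergent series of independent terms plus an independent Gaussian. Its support lies in the finite set $\Lambda$. So the Gaussian vanishes and, by the sumset bound, fewer than $|\Lambda|$ coefficients are nonzero. The reordered functions converge in $L^2$ to this finite sum.

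We conclude that
$$\chi(J)\approx\Big(c_i+\sum_{j\in J}w_{ij}\Big)_i,$$
where $c,w$ depend only on $(C_1,S)$. Each row of $w$ is *admissible*, meaning that it has fewer than $|\Lambda|$ nonzero entries, all in $\Lambda-\Lambda$.

For every $i$, some block has $B_{l,i}=0$ and misses the support of row $i$. Hence $c\approx0$, and we drop it. By (9), $\zeta\approx(\sum_jw_{ij})_i$. Entries on both sides lie in fixed finite sets, so they are equal for almost all $i$.

*Reading off the coefficients.* Let $J_0$ be an independent random set of density $2/r$. A uniform subset of $J_0$ has density $1/r$. Let $\hat w_i(J_0)$ be the admissible row on $J_0$ that best fits $\chi_i$, in mean square over these subsets. It is determined by $(C_1,J_0,S_{J_0})$.

Distinct admissible rows define functions at a distance bounded away from zero. Hence $\hat w_i(J_0)$ is the restriction of $w_i$ for almost all $i$. Rows have bounded support, so
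$$o(n)=\mathbb E\,\#\{(i,j):j\in J_0,\ \hat w_{ij}(J_0)\ne w_{ij}\}=\frac2r\sum_{i,j}\Pr\big(\hat w_{ij}(J_0\cup\{j\})\ne w_{ij}\big).$$
Fix $J_0$ of size at most $4m/r$ for which the last sum is $o(n)$. Given $(C_1,S_{J_0})$, the value $\hat w_{ij}(J_0\cup\{j\})$ is a function of $S_j$. Call it $h_{ij}$, and set it to zero on letters of conditional probability zero. Letting $r\to\infty$ slowly makes $(C_1,S_{J_0})$ a view. ∎

### E. Bounded degrees

Call $\Phi:\mathcal S^m\to\mathcal X^n$ a *local map* if
$$\ell(\Phi_i(s))=c_i+\sum_jh_{ij}(s_j)\quad\text{for all }s,$$
and each $s_j$ affects at most $\log|\mathcal S|$ outputs. Its graph joins $i$ to $j$ when $h_{ij}$ is nonconstant. By the sumset bound, each $i$ has degree less than $|\mathcal X|$. Normalize the $h_{ij}$ to vanish at a fixed letter. Then $c_i$ and $h_{ij}$ have finitely many possible values.

*Lemma 3.7:* Some view determines a local map $\Phi$ with $\Phi(S)\doteq X$.

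Proof: Start from the graph of the functions in Lemma 3.6, with constants $c_i=\mathbb E[\ell(X_i)|Y_i]$. To *freeze* $j$ is to add $S_j$ to the view and absorb its terms into the constants. To *discard* $i$ is to replace its formula by a constant letter. We may do either to $o(n)$ vertices determined by the view.

Freeze each $j$ at which some letter has conditional probability below $\frac12\min V$. By Lemma 3.2 there are $o(n)$ of these. The remaining graph has $O(n)$ edges in expectation.

Along a subsequence, the limit
$$e(L)=\lim\frac1n\,\mathbb E\sum_{v:\deg v\le L}\deg v$$
exists for each $L$, and it increases to a finite $e(\infty)$. Choose $L_n\to\infty$ so slowly that the same expression with $L_n$ tends to $e(\infty)$. Freeze or discard the $o(n)$ vertices of degree above $L_n$.

Now the vertices of degree above $L$ meet at most $(e(\infty)-e(L))n+o(n)$ edges in expectation. So small sets of vertices have small neighborhoods. In particular, $o(n)$ vertices have $o(n)$ neighbors, and the fraction of vertices within distance three of a vertex of degree above $L$ vanishes as $L\to\infty$. We may thus apply Lemma 3.2 at the other vertices for fixed $L$, and then let $L\to\infty$.

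Suppose $c_i+\sum_jh_{ij}(s_j)\notin\ell(\mathcal X)$ for some $s$. At bounded degree, this event has probability bounded below under $V^m(\cdot|T)$. By Lemma 3.2 there are only $o(n)$ such $i$. Discard them, which defines $\Phi$ with $\Phi(S)\doteq X$.

Apply Lemma 3.2 to both $S$ and $X$. The image of $V^m(\cdot|T)$ under $(\Phi_i)_{i\sim j}$ and the law $\prod_{i\sim j}P(\cdot|Y_i)$ have distances whose expected sum over $j$ is $o(n)$. At bounded degree, only finitely many pairs of laws can occur. So the two laws are *equal* for almost all $j$.

At such a $j$, Lemma 3.4 shows that the $h_{ij}$, $i\sim j$, are independent under $V(\cdot|T_j)$. They are nonconstant, so $2^{\deg j}\le|\mathcal S|$. Discard the neighbors of the other $j$. ∎

### F. The local map is nearly independent of the channel output

*Lemma 3.8:* There is a random local map $\Psi$ with $\Psi(S)\doteq X$ and $I(\Psi;S,X,Y,T)=o(n)$.

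Proof: Take the view $C$ and map $\Phi$ of Lemma 3.7. Let $(\tilde C,\tilde Y,\tilde\Phi)$ be a conditionally independent copy of $(C,Y,\Phi)$ given $(S,X)$.

Given $(C,S,X)$, the word $\tilde Y$ has law $P^n(\cdot|X)$. Since $\Phi(S)\doteq X$ and $P$ is positive, $(S,\tilde Y)$ is close, given $C$, to $V^m(s|T)P^n(\tilde y|\Phi(s))$. Therefore, given $(C,\tilde C)$, $S$ is close to
$$\mu(s)\propto V^m(s|T)\,P^n(\tilde Y|\Phi(s)).$$
The degrees are bounded. So under $\mu$, each value of each letter has probability bounded below, given all other letters.

Suppose the functions $\Phi_i$ and $\tilde\Phi_i$ differ for $\delta n$ indices $i$. Choose $\Omega(n)$ of these pairs that involve disjoint sets of letters. Each pair disagrees with conditional probability bounded below. So $\Phi(s)$ and $\tilde\Phi(s)$ differ in $\Omega(n)$ places, outside an event of $\mu$-probability $2^{-\Omega(n)}$. Closeness makes the true probability of that event $o(1)$. But $\Phi(S)\doteq X\doteq\tilde\Phi(S)$. Hence $\Phi_i=\tilde\Phi_i$ for almost all $i$.

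A *query* is an independent uniform pair $(i,s)\in[n]\times\mathcal S^m$, and its answer is $\Phi_i(s)$. Let $Q$ consist of $n$ queries, with answers $\Gamma$ under $\Phi$ and $\tilde\Gamma$ under $\tilde\Phi$. Then $\Gamma\doteq\tilde\Gamma$, and
$$H(\Gamma|Y,Q)\le H(C|Y)=o(n),$$
$$H(\Gamma|X,Q)\le I(C;S|X)+H(\Gamma|S,X,Q)\le H(C|Y)+H(\Gamma|\tilde\Gamma)=o(n).$$
Lemma 3.3, applied to $(\Gamma,Q)$, yields $H(\Gamma|Q)=o(n)$.

By exchangeability, the answer to one more query has entropy at most $H(\Gamma|Q)/n=o(1)$, given that query and $(\Gamma,Q)$. Draw $\Psi$ afresh from the law of $\Phi$ given $(\Gamma,Q)$. Then $\Psi$ and $\Phi$ answer a new query alike with probability $1-o(1)$.

Distinct functions of boundedly many letters differ on a fixed fraction of inputs. So $\Psi_i=\Phi_i$ for almost all $i$. Finally, $I(\Psi;S,X,Y,T)\le H(\Gamma|Q)$. ∎

### G. Assembling the exact codes

Given $\Psi$, the words $S$ and $(X,Y)$ are close to $p'^m$ and $P^n$. Given $(\Psi,Y,T)$, the words $S$ and $X$ are close to $V^m(\cdot|T)$ and $P^n(\cdot|Y)$. The argument at the end of Lemma 3.7 applies under both conditionings. At almost all vertices of the graph of $\Psi$:

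- $\Psi_i$ carries $p'^m$ to $p$, and $V^m(\cdot|T)$ to $P(\cdot|Y_i)$.
- The functions $h_e$ on the edges $e\ni j$ are independent under both $p'$ and $V(\cdot|T_j)$.

For an edge $e=ij$, let $\nu_e$ and $\rho_e\nu_e$ be the laws of $h_e$ under $p'$ and $V(\cdot|T_j)$. Put $\Delta_e=\mathrm{KL}(\rho_e\nu_e\|\nu_e)$. At the vertices just described, data processing gives
$$\mathrm{KL}(V(\cdot|T_j)\|p')\ge\sum_{e\ni j}\Delta_e,\qquad \sum_{e\ni i}\Delta_e\ge\mathrm{KL}(P(\cdot|Y_i)\|p).$$
By (4), the differences between the two sides have expected sum $o(n)$. They take finitely many values, so almost all are zero. Equality in data processing means that the likelihood ratios agree pointwise. Since $\gamma'(T_j)=1$ for almost all $j$, at almost all vertices we have
$$2^{\imath'(s,T_j)}=\prod_{e\ni j}\rho_e(h_e(s))\quad\text{for all }s\in\mathcal S,\tag{10}$$
$$\prod_{e\ni i}\rho_e(z_e)=2^{\imath(x,Y_i)}\quad\text{for all }z_e\in\operatorname{supp}\nu_e,\text{ where }\ell(x)=c_i+\sum_{e\ni i}z_e.\tag{11}$$

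Call $i$ *sound* if $\Psi_i$ carries $p'^m$ to $p$ and, for every $y\in\mathcal Y_0$, there are densities $\rho^y_e$ relative to $\nu_e$ that satisfy (11) with $y$ in place of $Y_i$. These densities are unique, as one sees by integrating out the other variables.

Call $j$ *sound* if its neighbors are sound, its $h_e$ are independent under $p'$, and for every tuple $(y_e)_{e\ni j}$ some letter $t$ satisfies (10) with $t,\rho_e^{y_e}$ in place of $T_j,\rho_e$.

Soundness depends only on $\Psi$. Given $\Psi$, the word $Y$ is close to a product law of full support on $\mathcal Y_0^n$. A vertex with a bad letter or tuple therefore encounters it with probability bounded below, apart from the $o(n)$ total error of Lemma 3.2. By (10) and (11), almost all vertices are sound.

Label each edge at a sound $i$ by $(\nu_e,(\rho^y_e)_y)$. The *type* of a sound $i$ records $c_i$ and its edge labels. The type of a sound $j$ records its functions $h_e$ and their labels. The number of types is bounded in terms of $|\mathcal X|$ and $|\mathcal S|$.

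Let $\theta_\tau$ be the limit of $1/n$ times the expected number of vertices of type $\tau$. The $i$-types have total weight $1$, and the $j$-types have total weight $\kappa$. For each label, the weighted numbers of edge ends on the two sides are equal.

These balance equations are homogeneous, with bounded integer coefficients. Hence $\theta$ is a nonnegative combination of bounded nonnegative integer solutions. Given such a solution, take that many vertices of each type and pair edge ends with equal labels. The result is a finite bipartite multigraph, with $a$ vertices $i$ and $b$ vertices $j$.

On this graph, put $z_e=h_e(s_j)$ and define $f$ by $\ell(f_i(s))=c_i+\sum_{e\ni i}z_e$. Under $p'^b$ the $z_e$ are independent with laws $\nu_e$, so $f$ carries $p'^b$ to $p^a$. Define $g_j(y)$ to be the letter supplied by soundness of $j$. Multiplying (10) over $j$ and (11) over $i$ gives the same product over edges, which proves (2).

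Thus $(1,\kappa)$ lies in the cone generated by the sizes of exact codes of bounded length. In the plane, two generators suffice. Theorem 3.1 follows. ∎

## IV. INVARIANTS BEYOND THE RATE-DISTORTION FUNCTION

**Hamming problems:** A *low-distortion Hamming problem* has $\mathcal Y=\mathcal X$, Hamming distortion, and $0<D<(|\mathcal X|-1)\min p$. It is full, with $P(x|y)=1-D$ for $x=y$ and $P(x|y)=D/(|\mathcal X|-1)$ otherwise. The ternary layer of [1], with probabilities in the ratio $6:3:2$ and $D=1/9$, is an example.

**Graph problems:** For a connected regular graph $G$ on $N\ge2$ vertices, let $A_G$ have the uniform source on the vertices. Its distortion is $0$, $1$ or $2$ for equal, adjacent or other pairs. The matrix $2^{-\lambda d}$ has constant row and column sums, so the uniform output law is optimal at every $\lambda$. Hence the entire rate-distortion function depends only on $N$ and the degree. Take $D$ small enough that $2^{-\lambda}<1/N$, which makes the matrix invertible.

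*Theorem 4.1:*

1. For low-distortion Hamming problems, $A'\preceq A$ if and only if $D'=D$ and $p'$ is a relabeling of $p$.
2. For connected regular graphs of the same order and degree, at a common level $D$ as above, $A_H\preceq A_G$ if and only if $H\cong G$.
3. Let $A$ be a low-distortion Hamming problem. Let $A'$ be any problem whose rate-distortion curve has no linear piece containing $D'$. Then $A'\preceq A$ if and only if $a=R'/R$ is an integer and an exact $(a,1)$-code exists.

Proof: Sufficiency follows from Theorem 3.1 in each case.

For necessity in parts 1 and 2, take an exact code of nonzero size. Let $S\sim p'^b$, $X=f(S)$ and $Y\sim P^a(\cdot|X)$. By (2), the law of $S$ given $Y$ is $V^b(\cdot|g(Y))$. The matrix $V$ is invertible, so $g(Y)$ has the output law of $P'^b$. In particular, $g$ is onto.

Both $\imath$ and $\imath'$ have distinct rows and distinct columns. So (2) forces $f$ to be deterministic and $f,g$ to be bijections, which identify $P^a$ with $P'^b$.

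In part 1, $P^a(x|y)$ takes exactly $a+1$ values, so $a=b$. Its largest value is $(1-D)^a$, so $D=D'$. The probabilities of $p^a$ determine all power sums of $p$, and hence $p$ up to relabeling.

In part 2, the alphabet sizes give $a=b$, and (2) becomes $d'(s,g(y))=d(f(s),y)$. Pairs at distortion $0$ show that $g=f^{-1}$. Pairs at distortion $1$ then show that the $a$-th Cartesian powers of $G$ and $H$ are isomorphic. Connected graphs factor uniquely into Cartesian primes [15], so $G\cong H$.

In part 3, the vectors $\ell(x)$ are affinely independent. Two edges at a vertex $i$ in Section III-G would give a nontrivial relation $\ell(x_1)+\ell(x_2)=\ell(x_3)+\ell(x_4)$. So every $i$ has degree one, and each component of the multigraph is an exact $(a,1)$-code.

Used over $P^a$, such a code satisfies
$$I(S;T)\le aR=\mathbb E\,\imath'(S,T)=R'+\lambda'(D'-\mathbb E\,d').$$
By (1), the right side is a supporting line of the outer rate-distortion curve, evaluated at $\mathbb E\,d'$. So the curve meets this line at both $\mathbb E\,d'$ and $D'$. These points must coincide, which gives $aR=R'$. ∎

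The triangular prism and $K_{3,3}$ illustrate part 2. *They have the same source and the same rate-distortion function at every distortion, yet at small $D$, layering either over the other without loss takes $\Theta(n)$ shared bits.*

In general $\preceq$ is not symmetric. Let $A'$ have a uniform source on $\{\pm1\}$, reproductions $\{-1,0,1\}$, and $d'(s,t)=1-\log(1+st/2)$. Set $D'=1-c/2$, where $c$ is the capacity of the binary symmetric channel with crossover probability $1/4$. Let $A$ be two letters of this problem, at level $2D'$, with reproductions restricted to $(\pm1,0)$ and $(0,\pm1)$.

With $\lambda=\lambda'=1$, the output laws $(\frac14,\frac12,\frac14)$ and uniform are optimal. Both problems are therefore full, with $R'=c/2$ and $R=c$. Inclusion is an exact $(1,2)$-code, so $A'\preceq A$. The reverse relation would need a nonzero exact code with $a\ge2b$. By (2) its decoder would be injective, which is impossible because $3^a>4^b$.

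## V. CONCLUSION

With a linear amount of common randomness, all the lossy problems considered here can be exchanged at the ratio of their rate-distortion values. With a sublinear amount, a reduction at that ratio requires exact codes of bounded length, and for full inner problems such codes suffice. The additional invariants anticipated in [1] therefore exist, and they can be as fine as the isomorphism class of a graph.

The argument does not give an explicit value for the key rate in the lower bound. For inner problems that are not full, matching is shown only to be necessary, since the black box may use reproduction letters that no optimal test channel uses.
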